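# Screening under a Common Factor: Minimax Transfer Learning of Sparse Differences in Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study transfer learning in nonparametric regression when the source and target functions differ by a Lipschitz function of $l$ unknown features out of $d$. Fast tree-based methods screen the features one at a time, and their guarantees assume that each relevant feature has a visible marginal effect. With independent features some such assumption is needed, since statistical query algorithms require about $d^l$ queries in the worst case. We show that a common factor among the features makes it unnecessary. For a broad class of known one-factor designs, forward selection by population distance covariance identifies exactly the features of every continuous function. We then give a procedure whose cost is linear in $d$, and bound its error uniformly over all sparse Lipschitz differences. Under a Clayton copula with any Kendall's tau in $(0,1/5)$, with $l\ge5$ and an accurate source fit, it attains the minimax rate $n^{-2/(2+l)}$ without logarithmic loss, even when $d$ is exponential in a power of $n$. The same holds for the equicorrelated Gaussian copula with any correlation in $(0,1/10]$ when $l$ is large enough. No signal strength, heredity or genericity condition is placed on the difference.

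*MSC:* Primary 62G08; secondary 62G20, 62H05.

*Keywords:* Transfer learning, feature screening, distance covariance, tree-based methods, factor copula, minimax rate.

## 1. Introduction

Random forests (Breiman, 2001) are often used when only a few of many features matter. Their error can depend on the number of relevant features alone, provided the splits are directed to those features (Biau, 2012; Klusowski, 2021). The difficulty is to find them.

This difficulty is central to transfer learning under a sparse difference. Li and Paul (2025) fit a forest in the source domain and a second forest to the target residuals, choosing split directions in proportion to distance covariance (Székely, Rizzo and Bakirov, 2007). For independent uniform features, target sample size $n$ and source error $e_s$, they bound the mean squared error by roughly $(1/n+e_s)^r$. The exponent $r$ is at best about $1/(l\log2+1)$. Their theory requires each shifted feature to be marginally dependent on the residual. It therefore excludes a function as simple as $\cos(2\pi(x_1+\dots+x_l))$, whose value is independent of any $l-1$ features.

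Conditions of this kind appear throughout the screening literature (Fan and Lv, 2008; Li, Zhong and Zhu, 2012; Klusowski and Tian, 2021; Cheng, Li and Ke, 2026). Stepwise methods assume instead that some remaining feature is detectable at every step (Jiang and Liu, 2014; Azadkia and Chatterjee, 2021). Methods without such conditions search or integrate over subsets or trees (Comminges and Dalalyan, 2012; Yang and Tokdar, 2015; Xu, Ghosh and Tan, 2026), or need $d=O(\log n)$ (Lafferty and Wasserman, 2008; Bertin and Lecué, 2008).

Learning theory has shown that the design affects this difficulty. Sparse Boolean functions become easy when the design is randomly perturbed after the function is fixed (Kalai, Samorodnitsky and Teng, 2009; Chandrasekaran and Klivans, 2025). Cornacchia, Mikulincer and Mossel (2025) prove a similar result for single-index models. Closest to our work are Arpe and Mossel (2010), who apply Russo's formula to samples with several biases, and Medvedev et al. (2026), who construct a fixed training distribution under which all sparse Boolean functions are easy. Both work on a finite domain and use correlations with the response. Section 4 shows that correlations do not suffice in our setting.

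We show that standard dependent designs remove the difficulty for every sparse Lipschitz function at once. The function may be chosen with full knowledge of the design. For weak Clayton or Gaussian dependence, and $l$ not too small, selecting features one at a time attains the rate of an oracle that knows them. To our knowledge, no earlier procedure with cost linear in $d$ has this property for $l\ge2$ under a fixed continuous design.

The mechanism is the following. As the common factor moves to one extreme, the unselected features gather near a point, and the variance that they contribute to the response disappears. The derivative of this variance with respect to the factor is a sum of terms, each involving one unselected feature. Hence any unexplained variance must show up in a single feature, however high the order of the interaction that causes it. Second moments have been used for screening before, under polynomial structure or a detectability assumption (Andoni et al., 2014; Jiang and Liu, 2014). Here detectability follows from the design.

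## 2. Transfer learning with a common factor

We observe $n$ independent target pairs with $X_i\in[0,1]^d$ and $Y_i=f_t(X_i)+\epsilon_i$. An independent source sample gives an estimator $\hat f_s$ of the source function $f_s$. This estimator may be a random forest or any other method. It enters our bounds only through
$$e_s=\mathbb E\|\hat f_s-f_s\|^2 .$$
Here $\|\cdot\|$ is the $L^2$ norm under the law $P$ of the target features. Lipschitz constants refer to the $\ell_1$ distance.

**Assumption 2.1.** The errors are i.i.d., independent of the features, and centered, with $\mathbb E\epsilon^4\le M$. The difference $R=f_t-f_s$ is $M$-Lipschitz and depends only on $x_S$, for an unknown set $S$ of size $l$. The functions $f_s,\hat f_s,R$ are bounded by $M$.

The function $R$ need not use every feature in $S$, so $l$ is only an upper bound.

**Assumption 2.2.** There is a real random variable $\Theta$, with finite mean and a positive continuous density, such that:

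(a) Given $\Theta=\theta$, the features are independent. Feature $j$ has a positive density $p_{j,\theta}$ on $(0,1)$ that is continuously differentiable in $\theta$. The score $s_j=\partial_\theta\log p_{j,\theta}(X_j)|_{\theta=\Theta}$ satisfies $\mathbb E[s_j^2\mid\Theta=\theta]\le B$ for all $\theta$.

(b) As $\theta\to-\infty$, the conditional law of $X$ converges to the point mass at some $x^0\in[0,1]^d$, called the *anchor*.

We take the law of $(X,\Theta)$ as known, as in model-X inference (Candès et al., 2018) and in analyses that assume uniform features. The factor need not be observed. Drawing $\Theta_i$ from its conditional law given $X_i$ produces a pair $(X_i,\Theta_i)$ that has exactly the right law and is independent of $\epsilon_i$.

### 2.1. Review of one-factor designs

In the following examples $\Theta,E_1,\dots,E_d$ are independent, and every feature is uniform on $[0,1]$.

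- **(C) Clayton copula with parameter $\alpha>0$** (Clayton, 1978; Marshall and Olkin, 1988). Here $e^\Theta\sim\mathrm{Gamma}(1/\alpha,1)$, $e^{-E_j}\sim\mathrm{Exp}(1)$, and $X_j=F(\Theta+E_j)$ with $F(z)=(1+e^{-z})^{-1/\alpha}$. This is the gamma frailty model. Its Kendall's tau is $\alpha/(\alpha+2)$.
- **(G) Equicorrelated Gaussian copula with $0<\rho<1$.** Here $\Theta\sim N(0,\rho)$, $E_j\sim N(0,1-\rho)$, and $X_j=F(\Theta+E_j)$ with $F=\Phi$.
- **(G′) Gaussian copula with unequal loadings.** Here $\Theta$ and $E_j$ are standard normal, and $X_j=\Phi(a_j\Theta+(1-a_j^2)^{1/2}E_j)$, where $0<a\le|a_j|\le1-a$.

All three satisfy Assumption 2.2 with a corner of the cube as anchor, which is the origin in (C) and (G). The uncorrelated Student copula also satisfies it, with $\Theta$ the logarithm of the common scale and the center of the cube as anchor. Independent uniform features are the limit of (C) as $\alpha\to0$ and of (G) as $\rho\to0$.

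### 2.2. Proposed transfer learning method

Suppose that a set $U$ of $m<l$ features has been selected. We reweight the data so that the other features move toward the anchor while the law of $X_U$ stays fixed.

A *weight* is a function $w(X_U,\Theta)$, possibly negative, such that $\mathbb E[w\mid X_U]=1$ and $\mathbb E[w\mid X_{S'}]\ge0$ for every $S'\supset U$ of size $l$. A weight thus induces a probability law for $X_{S'}$. For a function $D$ of $x_{S'}$, write $\|D\|_w=\mathbb E[wD^2]^{1/2}$.

**Assumption 2.3.** There are exponents $\gamma_0,\dots,\gamma_{l-1}\ge0$ such that the following hold for every $U$ with $|U|=m<l$.

(a) For all bounded Lipschitz $\phi$, we have $\operatorname{Var}(\phi(\Theta)\mid X_U)\le B\,\mathbb E[\phi'(\Theta)^2\mid X_U]$.

(b) For each $h\in\{1/2,1/4,\dots\}$ there are weights $w_0,w_1$ with $\mathbb E[w_i^2\mid X_U]\le Bh^{-\gamma_m}$ and
$$\|D\|^2\le2\|D\|_{w_0}^2,\qquad \|D\|_{w_1}\le\tfrac14\|D\|_{w_0}+Bh. \tag{1}$$
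These inequalities are required for every $S'\supset U$ of size $l$, and every $1$-Lipschitz function $D(x_{S'})$ that vanishes whenever $x_{S'\setminus U}=x^0_{S'\setminus U}$.

This assumption concerns the design only. Theorem 3.5 verifies it for (C), (G) and (G′) with explicit weights.

Let $\pi(\cdot\mid u)$ be the density of $\Theta$ given $X_U=u$. For $j\notin U$, set
$$v(u,\theta)=\frac1{\pi(\theta\mid u)}\int_{-\infty}^\theta(w_1-w_0)(u,t)\,\pi(t\mid u)\,dt,\qquad \zeta_j=v(X_U,\Theta)\,s_j .$$
Let $\mathcal I_U$ be the partition of $[0,1]^U$ into $h^{-m}$ cubes of side $h$. Put $J=\lceil4\log(nd)\rceil$ and $N=\lfloor n/(4J)\rfloor$. We assume throughout that $N\ge1$.

**Algorithm 1** (input: $l$ and $h$).

1. **Residualize.** Compute $\tilde Y_i=Y_i-\hat f_s(X_i)$ and draw $\Theta_i$ given $X_i$. From the first half of the sample, form $J$ disjoint pairs of blocks $(\mathcal B,\mathcal B')$, each block of size $N$.
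2. **Measure importance.** Given the current set $U$, let $\hat\omega_j(U)$, for $j\notin U$, be the median over the $J$ pairs of
$$\frac1N\sum_{i\in\mathcal B}\tilde Y_i^2\zeta_{ij}+\sum_{I\in\mathcal I_U}\frac1{N^2P(X_U\in I)}\Big(\sum_{\substack{i\in\mathcal B\\X_{i,U}\in I}}\tilde Y_i\zeta_{ij}\Big)\Big(\sum_{\substack{i\in\mathcal B'\\X_{i,U}\in I}}\tilde Y_i(\zeta_{ij}-2w_{1,i})\Big). \tag{2}$$
Here $\zeta_{ij}$ and $w_{1,i}$ are the values of $\zeta_j$ and $w_1$ at observation $i$.
3. **Select.** Starting from $U=\emptyset$, repeat Step 2 and add the feature with the largest $\hat\omega_j(U)$, until $l$ features are selected.
4. **Calibrate.** On the second half of the sample, grow the centered tree that cuts each selected coordinate into $2^k\asymp n^{1/(2+l)}$ equal parts. Let $\hat R$ be the mean residual in each leaf, and zero in empty leaves. Return $\hat f_t=\hat f_s+\hat R$.

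Only occupied cells contribute to (2), so computing all the importances takes $O(lnd)$ operations. Each step also needs at most $n$ values of $w_1$, of $v$ and of the cell probabilities. In our examples these are explicit or are one-dimensional integrals, at a cost independent of $d$, and each $\Theta_i$ is drawn in $O(d)$ operations.

## 3. Theoretical results

Our goal is an error bound that is uniform over all $R$ allowed by Assumption 2.1. Constants $C$ may depend on $l,B,M$ and the design parameter, but not on $n,d,h$ or $R$. Proofs are in Section 6.

We first record the obstacle for independent features. The argument is the standard one for parities (Blum et al., 1994; Kearns, 1998). A statistical query algorithm sees the data only through expectations $\mathbb E\psi(X,Y)$ with $|\psi|\le1$, each reported to within a tolerance $\tau$.

**Proposition 3.1.** *Let $X$ be uniform on $[0,1]^d$, let $\epsilon\sim N(0,1)$, and let $Y=R_S(X)+\epsilon$, where $R_S(x)=\cos(2\pi\sum_{j\in S}x_j)/(2\pi)$. Suppose $\binom dl\ge4$. For any algorithm making at most $\tau^2\binom dl/4$ queries, there are a set $S$ and valid answers for which its mean squared error is at least $1/(64\pi^2)$.*

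With a common factor, no continuous function can hide in this way. Let $W_j$ be the conditional distribution function of feature $j$ given $\Theta$, evaluated at $X_j$. Let $\mathcal V$ denote distance covariance.

**Theorem 3.2.** *Suppose Assumption 2.2 holds. Let $R$ be any continuous function on $[0,1]^d$, and let $S_R$ be the set of coordinates on which it depends. Let $Y^0=R(X)+\epsilon$, with $\epsilon$ integrable and independent of $(X,\Theta)$. For any set $U$ and any $j\notin U$, put*
$$\mathcal V_j(U)=\mathcal V\big(W_j,\ (Y^0,\Theta,X_U)\big).$$
*Then $\mathcal V_j(U)=0$ whenever $j\notin S_R$. If $S_R\not\subset U$, then $\mathcal V_j(U)>0$ for some $j\in S_R\setminus U$.*

Forward selection by population distance covariance therefore adds only relevant features and stops exactly at $S_R$.

A uniform rate needs a quantitative version. Let $\Pi$ denote conditional expectation given the cell of $\mathcal I_U$ that contains $X_U$. Define
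$$r=\Pi(w_1R),\qquad \omega_j(U)=\mathbb E[(R-r)^2\zeta_j].$$
Thus $r$ is the population tree on the selected features, fitted near the anchor. Let $R_U(x)=R(x_U,x^0_{U^c})$.

**Theorem 3.3.** *Under Assumptions 2.1–2.3, for every $U\subsetneq S$ we have $\omega_j(U)=0$ for $j\notin S$, and*
$$\|R-R_U\|^2\le8\sum_{j\in S\setminus U}\omega_j(U)+Ch^2 .$$

This inequality replaces the usual minimum signal condition. If no remaining feature has a large importance, then all the remaining features can be dropped at little cost.

Next we compare sample and population importances. Define the *screening exponent*
$$\kappa=\max_{0\le m<l}\big\{\gamma_m+\max(2,m/2)\big\}.$$

**Proposition 3.4.** *Suppose Assumptions 2.1–2.3 hold, and condition on $\hat f_s$. For a sufficiently large $C$, put*
$$\mathcal E=C\Big\{h^2+h^{-\kappa}\Big(\frac{\log(nd)}n+\|\hat f_s-f_s\|^2\Big)\Big\}.$$
*With probability at least $1-2^l/n$, simultaneously for all $U\subsetneq S$,*
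$$\hat\omega_j(U)\ge\omega_j(U)-\mathcal E\quad(j\in S\setminus U),\qquad \hat\omega_j(U)\le\mathcal E\quad(j\notin S).$$

It remains to compute the exponents.

**Theorem 3.5.** *Assumption 2.3 holds in the following cases, with $B$ independent of $d$.*

*(i) In design (C), with $\gamma_m=1+\alpha m$.*

*(ii) In design (G), with*
$$\gamma_m=\Big(\sqrt{A\,l'\lambda(1-\lambda)}+3\Big)^2\log\frac3\lambda,\qquad\text{where }\ A=\frac{1+2\rho}{1-\rho},\quad l'=l+\frac{1-\rho}\rho,\quad\lambda=\frac{l-m}{l'}.$$

*(iii) In design (G′), with $\gamma_m=8a^{-2}(1+m/a)$.*

The Clayton weights are likelihood ratios for a shift of the factor. In the Gaussian design those ratios have too large a variance to give the minimax rate. Part (ii) uses signed polynomial weights, which imitate the shift on every set of $l$ features at a smaller cost.

We can now state the main results.

**Theorem 3.6.** *Under Assumptions 2.1–2.3, for every $h\in\{1/2,1/4,\dots\}$, Algorithm 1 satisfies*
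$$\mathbb E\|\hat f_t-f_t\|^2\le C\Big\{n^{-2/(2+l)}+h^2+h^{-\kappa}\Big(\frac{\log(nd)}n+e_s\Big)\Big\}.$$

**Corollary 3.7.** *Suppose Assumption 2.1 holds, and let $\eta=\log(nd)/n+e_s$.*

*(a) In designs (C), (G) and (G′), we have $\kappa\le C_0l$, where $C_0$ depends only on $\alpha$, $\rho$ or $a$. Taking $h\asymp\eta^{1/(2+\kappa)}$ gives*
$$\mathbb E\|\hat f_t-f_t\|^2\le C\big(n^{-2/(2+l)}+\eta^{2/(2+\kappa)}\big).$$

*(b) We have $\kappa<l$ in design (C) if $0<\alpha<1/2$ and $l\ge5$, and in design (G) if $0<\rho\le1/10$ and $l\ge l_0(\rho)$. In either case, suppose that*
$$\log d+ne_s\le n^{(l-\kappa)/(2+l)}.$$
*Then taking $h\asymp n^{-1/(2+l)}$ gives*
$$\mathbb E\|\hat f_t-f_t\|^2\le Cn^{-2/(2+l)}.$$

The rate in (b) is minimax. The density of $X_S$ is bounded above and below on $[1/4,3/4]^l$, so the lower bound of Stone (1982) applies under Gaussian noise, even when $f_s$ and $S$ are known. Taking $f_s=\hat f_s=0$ gives the same results for ordinary sparse regression.

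As an example, let $\alpha=1/4$ and $l=9$, so that $\kappa=7$. The rate $n^{-2/11}$ is attained in time linear in $d$ whenever $\log d\lesssim n^{2/11}$ and $e_s\lesssim n^{-9/11}$. With independent features, Proposition 3.1 shows that even consistency requires on the order of $\tau^2d^9$ queries.

The bound in (a) has the same form as that of Li and Paul (2025), under a different design. Its exponent does not depend on the unknown function. In the cases covered by (b), the exponent is also larger than their best one, and the source fit may be less accurate than $1/n$.

## 4. Takeaways for standard random forest

A common factor does not rescue the usual splitting criterion. In design (C) or (G), with $l$ even, consider
$$R(x)=(x_1-x_2)(x_3-x_4)\cdots(x_{l-1}-x_l).$$
The features are i.i.d. given $\Theta$. Hence $\mathbb E[R\mid\Theta,X_Q]=0$ whenever the set $Q$ misses one of the $l/2$ pairs. A CART split therefore has zero population gain until its path contains a feature from every pair. For $l\ge4$, decision stumps and all other marginal comparisons of means see nothing, while Theorem 3.2 still applies. This supports the choice of Li and Paul to measure dependence beyond the mean. It also suggests removing the common factor from each feature first, and updating the measure as features are selected.

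Two assumptions cannot simply be dropped. If the response takes values $\pm1$ and has the mean above, it is independent of $(\Theta,X_Q)$, so the additive noise model matters. The anchor also matters. If $p_{j,\theta}(x)=1+\tanh(\theta)\cos(2\pi x)$, then $2X_j$ is uniform modulo one for every $\theta$. The function $\cos(4\pi\sum_{j\in S}x_j)$ is then independent of the factor together with any $l-1$ features.

## 5. Conclusion

Independent features are usually treated as the easiest case for screening. For sparse nonparametric functions they are a hard case, and arbitrarily weak Clayton dependence makes the minimax rate attainable in time linear in $d$, for every Lipschitz difference with $l\ge5$.

These results concern rates. The constants must grow as the dependence vanishes, our threshold $l_0(\rho)$ is large, and we make no claim about practical sample sizes. We leave open the case of an unknown design, the best exponent when $\kappa>l$, and the optimal dependence on $e_s$.

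## 6. Proof of theoretical results

### 6.1. Additional lemmas

The first lemma is the familiar score identity, a continuous analogue of Russo's formula.

**Lemma 6.1.** *Under Assumption 2.2(a), $\mathbb E[s_j\mid\Theta,X_{-j}]=0$. For bounded $G$, the function $\phi(\theta)=\mathbb E[G(X)\mid X_U=u,\Theta=\theta]$ is Lipschitz, and for almost every $\theta$,*
$$\phi'(\theta)=\sum_{j\notin U}\mathbb E[G(X)s_j\mid X_U=u,\Theta=\theta].$$

*Proof.* The derivative of $\prod_{j\notin U}p_{j,\theta}$ is this product times $\sum_{j\notin U}s_j$, and its $L^1$ norm is at most $d\sqrt B$. Integrating over an interval of $\theta$ and applying Fubini's theorem gives the formula. The same argument for one coordinate, with $G=1$, gives $\mathbb E[s_j\mid\Theta]=0$. Conditional independence then gives the first claim. ∎

**Lemma 6.2.** *Under Assumptions 2.2 and 2.3, put $K=Bh^{-\gamma_m}$. Then $\mathbb E[\zeta_j^2\mid X_U]\le4B^2K$, and for bounded $G$,*
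$$\mathbb E[(w_0-w_1)G(X)]=\sum_{j\notin U}\mathbb E[G(X)\zeta_j].$$

*Proof.* Condition on $X_U$. The function $\pi v$ vanishes at $\pm\infty$ and has derivative $(w_1-w_0)\pi$. Integration by parts gives
$$\mathbb E[v\phi'(\Theta)]=\mathbb E[(w_0-w_1)\phi(\Theta)] \tag{3}$$
for every bounded Lipschitz $\phi$ such that $v\phi'$ is integrable.

Choose $\phi'=v\mathbf 1_{[-t,t]}$, which is bounded because $v$ is continuous. The variable $w_0-w_1$ has mean zero and second moment at most $4K$. By (3) and Assumption 2.3(a),
$$\mathbb E\phi'^2\le(4KB\,\mathbb E\phi'^2)^{1/2}.$$
Letting $t\to\infty$ gives $\mathbb Ev^2\le4BK$, which proves the first claim. It also shows that (3) holds for all bounded Lipschitz $\phi$. Apply (3) to the function in Lemma 6.1 and average over $X_U$. ∎

**Lemma 6.3.** *Let $T,E_1,\dots,E_k$ be independent. Suppose $T$ has density $g$ and each $E_j$ has density $\varphi$, both positive and log-concave on $\mathbb R$. Put $\Xi=(T+E_j)_{j\le k}$. There is $\Delta>0$ such that*
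$$\mathbb E\Psi\big((\Xi-\Delta\mathbf 1)^+\big)\le\tfrac1{64}\mathbb E\Psi(\Xi^+)$$
*for every measurable $\Psi\ge0$ with $\Psi(0)=0$. Positive parts are taken coordinatewise.*

*Proof.* Let $\nu_t$ be the law of $((t+E_j)^+)_{j\le k}$, restricted to nonzero vectors, and let $\nu=\int\nu_t\,g(t)\,dt$. We must show that $\int\nu_t\,g(t+\Delta)\,dt\le\nu/64$.

Let $t\le-\Delta_0\le-1\le t'\le0$, and compare $\nu_t$ with $\nu_{t'}$ one coordinate at a time. At zero, the ratio of masses is at most $1/\mathbb P(E_1\le0)$. At $y>0$, log-concavity gives
$$\frac{\varphi(y-t)}{\varphi(y-t')}\le\frac{\varphi(-t)}{\min_{[0,1]}\varphi}.$$
The right side tends to zero as $\Delta_0\to\infty$, and at least one coordinate is positive. Averaging over $t'\in[-1,0]$ with weight $g$, we can therefore fix $\Delta_0$ so that $\nu_t\le\nu/128$ for all $t\le-\Delta_0$.

For $t>-\Delta_0$, log-concavity gives $g(t+\Delta)/g(t)\le g(\Delta-\Delta_0)/g(-\Delta_0)$. This is at most $1/128$ for large $\Delta$. Adding the two ranges of $t$ proves the claim. ∎

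### 6.2. Proof of Proposition 3.1

The law of $Y$ does not depend on $S$. Let $P_0$ be the product of this law with the uniform law of $X$, and let $1+L_S$ be the density of $(X,Y)$ relative to $P_0$. Convexity of the $\chi^2$ divergence gives $\mathbb E_0L_S^2\le e^{1/\pi^2}-1<2$. Integrating $L_S$ over any $x_j$ with $j\in S$ gives zero, so the functions $L_S$ are orthogonal.

By Bessel's inequality, $\mathbb E_0\psi$ is a valid answer to the query $\psi$ for all but at most $2/\tau^2$ sets. Give this answer whenever it is valid, and fix the internal randomness of the algorithm. The output is then the same for at least half of all sets.

Distinct functions $R_S$ are at distance $1/(2\pi)$. The common output is thus at distance less than $1/(4\pi)$ from at most one of them. So the squared error is at least $1/(16\pi^2)$ for at least a quarter of all sets. Average over the sets and the internal randomness. ∎

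### 6.3. Proof of Theorem 3.2

For integrable vectors, distance covariance vanishes exactly under independence (Székely, Rizzo and Bakirov, 2007). The variable $W_j$ is independent of $(\Theta,X_{-j},\epsilon)$, which proves the first claim.

Now suppose that $\mathcal V_j(U)=0$ for every $j\notin U$. The score $s_j$ is a function of $(\Theta,W_j)$ with mean zero given $\Theta$. Hence $\mathbb E[e^{itY^0}s_j\mid X_U,\Theta]=0$. Fix $t\ne0$ with $\mathbb Ee^{it\epsilon}\ne0$. Dividing by this number gives $\mathbb E[e^{itR(X)}s_j\mid X_U,\Theta]=0$.

By Lemma 6.1, for almost every $u$ the function
$$\theta\mapsto\mathbb E[e^{itR(X)}\mid X_U=u,\Theta=\theta]$$
is constant. By Assumption 2.2(b), its limit at $-\infty$ has modulus one. A random variable on the unit circle whose mean has modulus one is almost surely constant. Since the densities are positive and $R$ is continuous, $R(u,\cdot)$ is constant. Continuity extends this to every $u$, so $S_R\subset U$. ∎

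### 6.4. Proof of Theorem 3.3

For $j\notin S$, Lemma 6.1 gives $\mathbb E[\zeta_j\mid X_S]=0$, so $\omega_j(U)=0$. Lemma 6.2 with $G=(R-r)^2$ then yields
$$\sum_{j\in S\setminus U}\omega_j(U)=\|R-r\|_{w_0}^2-\|R-r\|_{w_1}^2. \tag{4}$$

Put $D=R-R_U$ and $y=\|D\|_{w_0}$. The function $D$ is $2M$-Lipschitz and vanishes when $x_{S\setminus U}=x^0_{S\setminus U}$. By (1), $\|D\|_{w_1}\le y/4+Ch$.

Both weights preserve the law of $X_U$. In particular, $G\mapsto\Pi(w_1G)$ is the orthogonal projection, in $\|\cdot\|_{w_1}$, onto functions that are constant on cells. Since $|R_U-\Pi R_U|\le Ch$,
$$\|R-r\|_{w_1}\le\|D\|_{w_1}+Ch,\qquad \|r-R_U\|_{w_0}=\|r-R_U\|_{w_1}\le\|D\|_{w_1}+Ch.$$
Hence, with $e=Ch$ for a suitable $C$,
$$\|R-r\|_{w_1}\le\tfrac14y+e,\qquad\|R-r\|_{w_0}\ge\tfrac34y-e.$$
The right side of (4) is therefore at least $y^2/2-2ye-e^2\ge y^2/4-5e^2$. Finally, $y^2\ge\|D\|^2/2$ by (1). ∎

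### 6.5. Proof of Proposition 3.4

We use the usual split-sample analysis of a quadratic functional, followed by the median-of-means argument. Fix $U\subsetneq S$ and $j\notin U$. Put
$$\delta=f_s-\hat f_s,\qquad K=Bh^{-\gamma_m},\qquad t^2=K(1/N+\|\delta\|^2),\qquad b_j=\Pi(R\zeta_j).$$
Then $\tilde Y=R+\delta+\epsilon$. Define
$$A_0=\tilde Y^2\zeta_j,\qquad A_1=\tilde Y\zeta_j,\qquad A_2=\tilde Y(\zeta_j-2w_1).$$
By Lemma 6.2, each has conditional second moment at most $CK$ given $X_U$.

Let $\hat A_1$ be the function whose value on a cell $I$ is the sum of $A_1$ over the observations of $\mathcal B$ in $I$, divided by $NP(X_U\in I)$. Define $\hat A_2$ in the same way from $\mathcal B'$. These are independent and unbiased for $\Pi A_1$ and $\Pi A_2$. The statistic (2), which we call $\Omega$, is the block mean of $A_0$ plus $\langle\hat A_1,\hat A_2\rangle$.

*Mean.* By the conditional Cauchy–Schwarz inequality,
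$$\|\Pi A_1-b_j\|\le Ct,\qquad\|\Pi A_2-(b_j-2r)\|\le Ct.$$
Since $\mathbb E[\zeta_j\mid X_U]=0$, the noise variance drops out of $\mathbb EA_0$, and $|\mathbb EA_0-\mathbb E[R^2\zeta_j]|\le Ct$. For the same reason, $\omega_j=\mathbb E[R^2\zeta_j]-2\langle b_j,r\rangle$. Also $|r|\le M$, because $r$ is a conditional mean of $R$ under a probability law. Therefore
$$\big|\mathbb E\Omega-\omega_j-\|b_j\|^2\big|\le C(t+t\|b_j\|+t^2).$$

*Variance.* For a fixed $G$ that is constant on cells, $\langle\hat A_i,G\rangle$ is the block mean of $A_iG$. Its variance is at most $CK\|G\|^2/N$. Summing over an orthonormal basis gives $\mathbb E\|\hat A_2-\Pi A_2\|^2\le CKh^{-m}/N$. Conditioning on $\mathcal B'$, we obtain
$$\operatorname{Var}\langle\hat A_1,\hat A_2\rangle\le\frac{CK}N\Big(\|\Pi A_1\|^2+\|\Pi A_2\|^2+\frac{Kh^{-m}}N\Big).$$
The block mean of $A_0$ has variance at most $Ct^2$.

*Conclusion.* By Chebyshev's inequality, with probability at least $7/8$,
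$$\big|\Omega-\omega_j-\|b_j\|^2\big|\le C(t+t\|b_j\|+t^2h^{-m/2})\le\|b_j\|^2+C'(t+t^2h^{-m/2}).$$
Since $t\le h^2+t^2h^{-2}$ and $1/N\le C\log(nd)/n$, the last term is at most $\mathcal E$. This gives $\Omega\ge\omega_j-\mathcal E$. If $j\notin S$, then $\omega_j=0$ and $b_j=0$, so it also gives $\Omega\le\mathcal E$.

By Hoeffding's inequality, the median violates the required bound with probability at most $e^{-9J/32}\le1/(nd)$. There are at most $2^ld$ pairs $(U,j)$. ∎

### 6.6. Proof of Theorem 3.5

Fix $U$ and $S'\supset U$ with $|S'|=l$. Put $V=S'\setminus U$ and $k=l-m$. Let $D$ be as in Assumption 2.3(b), so that $|D|\le l$.

**Step 1: the factor given $X_U$.** In (C) and (G), write $Z_j=\Theta+E_j$. By conjugacy, $\Theta=\mu+T$, where $\mu$ is a function of $X_U$ and $T$ is independent of $X_U$.

- In (C), $\mu=-\log(1+\sum_{j\in U}e^{-Z_j})\le0$ and $e^T\sim\mathrm{Gamma}(1/\alpha+m,1)$.
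- In (G), $\mu$ is centered normal with variance at most $\rho$, and $T\sim N(0,(1-\rho)/(l'-k))$.

In both cases $T$ and the $E_j$ have positive log-concave densities. A log-concave variable satisfies $\operatorname{Var}\phi(T)\le12\operatorname{Var}(T)\,\mathbb E\phi'(T)^2$ (Bobkov, 1999). This gives Assumption 2.3(a).

**Step 2: shifting the unselected features.** For $b\ge0$, let $\|D\|_{(b)}$ be the $L^2$ norm of $D$ when $X_U$ is unchanged and each $X_j$, $j\in V$, is replaced by $F(Z_j-b)$. Put $e=F(\mu-b)$ and
$$D'(x)=D(x_U,\ x_V\vee e\mathbf 1)-D(x_U,\ e\mathbf 1),$$
where the maximum is coordinatewise. Then $|D-D'|\le2le$.

Let $\Xi=(T+E_j)_{j\in V}$, which is independent of $X_U$. Given $X_U$, under the shift $b$ we have $D'^2=\Psi(\Xi^+)$ for a function $\Psi\ge0$ with $\Psi(0)=0$. Under the shift $b+\Delta$ we have $D'^2=\Psi((\Xi-\Delta\mathbf 1)^+)$. With $\Delta$ from Lemma 6.3, it follows that
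$$\|D\|_{(b+\Delta)}\le\tfrac18\|D\|_{(b)}+4l\|e\|. \tag{5}$$

It now suffices to choose $b$ with $\|e\|\le h$ and, for $c\in\{b,b+\Delta\}$, to construct weights $w^{(c)}$ that do not depend on $V$ and satisfy
$$\mathbb E[(w^{(c)})^2\mid X_U]\le Ch^{-\gamma_m},\qquad\big|\|D\|_{w^{(c)}}-\|D\|_{(c)}\big|\le Ch. \tag{6}$$
Indeed, take $w_0=(1+w^{(b)})/2$ and $w_1=w^{(b+\Delta)}$. Then $2\|D\|_{w_0}^2=\|D\|^2+\|D\|_{w^{(b)}}^2$, and (1) follows from (5) and (6).

**Step 3: Clayton weights.** Since $F(z)\le e^{z/\alpha}$ and $\mu\le0$, the choice $b=\alpha\log(1/h)$ gives $F(\mu-b)\le h$. Let $w^{(c)}$ be the likelihood ratio of $T-c$ to $T$:
$$w^{(c)}=\exp\{(1/\alpha+m)c-(e^c-1)e^T\}.$$
It is positive and reproduces the shift exactly. It has mean one and is bounded by $\exp\{(1/\alpha+m)c\}\le Ch^{-(1+\alpha m)}$. This proves (6) and part (i).

**Step 4: Gaussian weights.** Put $z=\sqrt{2\log(1/h)}$ and $b=z\sqrt{1+2\rho}$. For $t\ge0$ we have $\Phi(y)\le\exp(ty+t^2/2)$. Taking $t=b/(1+2\rho)$ gives
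$$\mathbb E\Phi(\mu-b)^2\le\exp\{(1+2\rho)t^2-2tb\}=h^2.$$

Let $\bar Z_V$ be the average of $Z_j$ over $V$, and put
$$\sigma^2=\operatorname{Var}(\bar Z_V-\mu)=\frac{1-\rho}{l'\lambda(1-\lambda)},\qquad\xi=\frac{\bar Z_V-\mu}\sigma,\qquad T_*=\frac T{\sqrt{\operatorname{Var}T}}.$$
The pair $(T_*,\xi)$ is standard bivariate normal with correlation $\sqrt\lambda$. It is independent of $(X_U,Z_V-\bar Z_V\mathbf 1)$. For the orthonormal Hermite polynomials $H_i$, Mehler's formula therefore gives
$$\mathbb E[H_i(T_*)\mid X_{S'}]=\lambda^{i/2}H_i(\xi). \tag{7}$$

A shift by $c$ moves $\xi$ by $-2\beta$, where $\beta=c/(2\sigma)$, and leaves $(X_U,Z_V-\bar Z_V\mathbf 1)$ unchanged. The square root of its likelihood ratio is
$$p_\infty(\xi)=\exp(-\beta\xi-\beta^2)=\exp(-\beta^2/2)\sum_{i\ge0}\frac{(-\beta)^i}{\sqrt{i!}}H_i(\xi).$$
The squared coefficients are the Poisson probabilities with mean $\beta^2$. Let $q=\lceil(\beta+z)^2\rceil$. By the Poisson Chernoff bound, their sum over $i>q$ is at most $\exp\{-(\sqrt q-\beta)^2\}\le h^2$.

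Truncate the series at degree $q$ and rescale it to norm one. Call the result $p$, so that $\|p-p_\infty\|^2\le2h^2$. Expand $p^2=\sum_{i\le2q}c_iH_i$, where $c_0=1$, and define
$$w^{(c)}=\sum_{i\le2q}c_i\lambda^{-i/2}H_i(T_*).$$
This does not depend on $V$, and it has conditional mean one given $X_U$. By (7), $\mathbb E[w^{(c)}\mid X_{S'}]=p(\xi)^2\ge0$. Thus $w^{(c)}$ is a weight, and
$$\big|\|D\|_{w^{(c)}}-\|D\|_{(c)}\big|=\big|\|Dp\|-\|Dp_\infty\|\big|\le\sqrt2\,lh.$$

Gaussian hypercontractivity states that $\mathbb Ep^4\le9^q(\mathbb Ep^2)^2$ for polynomials of degree at most $q$ (Janson, 1997, Chapter 5). Hence
$$\mathbb E[(w^{(c)})^2\mid X_U]\le\lambda^{-2q}\,\mathbb Ep^4\le(3/\lambda)^{2q}.$$
Since $c\le b+\Delta$,
$$2q\le\Big(\frac{\sqrt{1+2\rho}}\sigma+2\Big)^2\log\frac1h+Cz\le\Big(\frac{\sqrt{1+2\rho}}\sigma+3\Big)^2\log\frac1h+C'.$$
Finally, $(1+2\rho)/\sigma^2=Al'\lambda(1-\lambda)$. This proves (6) and part (ii).

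**Step 5: unequal loadings.** In (G′), the law of $\Theta$ given $X_U$ is normal with variance in $[(1+m/a)^{-1},1]$, so Assumption 2.3(a) holds. Let $w_0=1$. Let $w_1$ be the likelihood ratio that shifts this law by $-b$, where $b^2=8a^{-2}\log(1/h)$. Its conditional second moment is at most $\exp\{b^2(1+m/a)\}=h^{-\gamma_m}$.

Under $w_1$, we have $\Phi^{-1}(X_j)\sim N(-a_jb,1)$ for $j\notin U$. Therefore
$$\mathbb E[w_1|X_j-x_j^0|]=\Phi(-|a_j|b/\sqrt2)\le h^2.$$
Since $D^2\le l\sum_{j\in V}|x_j-x_j^0|$, we get $\|D\|_{w_1}\le lh$. This proves (1) and part (iii). ∎

### 6.7. Proof of Theorem 3.6

Condition on $\hat f_s$, and let $\hat U$ be the selected set. We claim that, on the event of Proposition 3.4, some $U\subset\hat U$ satisfies $\|R-R_U\|^2\le C\mathcal E$.

If $\hat U=S$, take $U=S$. Otherwise, let $U\subsetneq S$ be the set selected just before the first choice outside $S$. That choice had the largest sample importance, and this importance was at most $\mathcal E$. Hence $\omega_j(U)\le2\mathcal E$ for all $j\in S\setminus U$, and Theorem 3.3 proves the claim.

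Now condition also on the first half of the sample. Put $f=f_t-\hat f_s=R+\delta$, and let $\bar f$ be its conditional mean given the leaf of the final tree. Since $R_U$ is a Lipschitz function of selected features,
$$\|f-\bar f\|\le\|\delta\|+\|R-R_U\|+C2^{-k},$$
where $2^k\asymp n^{1/(2+l)}$ as in Algorithm 1. Off the event of Proposition 3.4, we use $\|f-\bar f\|\le C$.

A leaf of probability $\pi_I$ receives a binomial number $N_I$ of observations from the second half. The mean squared error of its value is at most $C\,\mathbb E(N_I+1)^{-1}\le C/(n\pi_I)$. Summing over the $2^{kl}$ leaves gives $\mathbb E\|\hat R-\bar f\|^2\le C2^{kl}/n$.

Since $\hat f_t-f_t=\hat R-f$, the risk given $\hat f_s$ is at most
$$C\big(\mathcal E+2^{-2k}+2^{kl}/n+2^l/n\big).$$
Substitute the value of $2^k$ and average over $\hat f_s$. ∎

### 6.8. Proof of Corollary 3.7

In Theorem 3.5(ii) we have $1/l'\le\lambda<1$, and $\sqrt\lambda\log(3/\lambda)$ is bounded. Hence, uniformly in $m$ and for fixed $\rho$,
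$$\gamma_m=Al'\lambda(1-\lambda)\log(3/\lambda)+O(\sqrt{l'}). \tag{8}$$
Together with parts (i) and (iii) of that theorem, this gives $\kappa\le C_0l$. Theorem 3.6 then gives (a).

In design (C) with $l\ge5$, we have $\kappa=1+(\alpha+\tfrac12)(l-1)$. This is less than $l$ when $\alpha<1/2$.

In design (G) with $\rho\le1/10$, we have $A\le4/3$ and $m\le(1-\lambda)l'$. The concave function $\lambda\log(3/\lambda)$ lies below its tangent at $1/4$, so it is at most $1.485\lambda+1/4$. By (8),
$$\kappa\le l'\max_{0\le\lambda\le1}(1-\lambda)\big(1.98\lambda+\tfrac56\big)+O(\sqrt{l'}).$$
The maximum equals $(1.98+5/6)^2/7.92<0.9994$. Since $l'-l$ depends only on $\rho$, we get $\kappa<l$ for all large $l$.

In both cases, the condition in (b) gives $\eta\le Cn^{-(2+\kappa)/(2+l)}$. With $h\asymp n^{-1/(2+l)}$, every term in Theorem 3.6 is then at most $Cn^{-2/(2+l)}$. ∎
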